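# Sharp integrability conditions for maximum likelihood estimation in the conditional BEKK matrix-F model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Jiang, Zhu and Li proved that the maximum likelihood estimator (MLE) of the conditional BEKK matrix-F model is asymptotically normal when the realized covariance matrices have three finite moments and the expected Hessian is invertible. We work with stationary, identified models of any order whose covariance filter is stable on the parameter space. We show that the moment condition can be deleted, provided that no irreducible diagonal block of the model has GARCH terms without ARCH terms. This proviso holds as soon as one ARCH matrix is nonsingular. Under it, we also give a necessary and sufficient condition for the expected Hessian to exist. Without the proviso, one moment suffices in place of three. An example with all moments of order below one shows that this order cannot be lowered. Strong consistency needs no moment at all.

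## 1. Introduction

Realized covariance (RCOV) matrices, computed from intra-day returns, are persistent and heavy-tailed. The conditional autoregressive Wishart (CAW) model of Golosnoy et al. (2012) describes their persistence through the BEKK recursion of Engle and Kroner (1995). To accommodate their tails, Zhou, Jiang, Zhu and Li (2019), henceforth ZJZL, replaced the Wishart law by the matrix-F law. For the resulting conditional BEKK matrix-F (CBF) model, they proved that the MLE is consistent if $E\|Y_t\|<\infty$ and asymptotically normal if $E\|Y_t\|^3<\infty$. The second condition is restrictive for a model designed for heavy tails.

Related likelihood theory falls into two groups. The first concerns univariate and constant-correlation GARCH models, where normality needs no moment assumption on the observations (Berkes et al., 2003; Francq and Zakoïan, 2004, 2012).

The second concerns BEKK-type recursions, where moments are usually imposed. A moment of order $2s$ for returns corresponds to one of order $s$ for RCOV matrices. Comte and Lieberman (2003) used eight return moments, and Hafner and Preminger (2009) used six. Six is still the primitive condition in the tensor model of Gong and Jiang (2026). Avarucci et al. (2013) showed that in BEKK-ARCH(1) the behaviour of the score is tied to the second moment of the returns. For RCOV matrices, Asai and So (2021) proved consistency in the CAW model under a log-determinant moment and gave sufficient conditions for normality. Opschoor et al. (2025) proved consistency in an F-Riesz model. We know of no sharp condition for normality in the CBF model.

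This paper makes three contributions. First, we delete the moment condition from the normality theorem of ZJZL, subject to an algebraic condition on the coefficients (Assumption 2.1). The only integrability left is the existence of the matrix $\mathcal O$ that appears in the conclusion. The algebraic condition is automatic for identified diagonal models and for models without GARCH terms, such as CBF-HAR.

Second, under the same algebraic condition, we determine exactly when $\mathcal O$ exists. In the unrestricted model with one nonsingular ARCH or GARCH matrix per lag, it exists if and only if the condition number of the conditional mean has finite expectation.

Third, we show that $E\|Y_t\|<\infty$ suffices for all coefficient matrices, and that no moment of lower order does.

Section 2 presents the model and a contraction property. Section 3 gives the asymptotics of the MLE. Section 4 treats the existence of $\mathcal O$ and sharpness, and Section 5 concludes. All proofs are in the appendices.

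We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $|A|$ for the determinant and $\rho(A)$ for the spectral radius. The transpose $A'$ is never conjugated. Matrix inequalities are in the positive semidefinite order. The positive constants $c,C$ may change from line to line.

## 2. Model and Properties

### 2.1. Model specification

Let $Y_t$, $t\in\mathbb Z$, be positive definite $n\times n$ matrices, and let $\mathcal G_t=\sigma(Y_s:s\le t)$. The CBF model is
$$
Y_t=\Sigma_t^{1/2}\Delta_t\Sigma_t^{1/2},\qquad
\Sigma_t=\Omega+\sum_{i=1}^P\sum_{k=1}^KA_{ki}Y_{t-i}A_{ki}'+\sum_{j=1}^Q\sum_{k=1}^KB_{kj}\Sigma_{t-j}B_{kj}'. \tag{2.1}
$$
Here $P\ge1$, $Q\ge0$ and $\Omega>0$. The matrix $\Sigma_t>0$ is $\mathcal G_{t-1}$-measurable, and $\Delta_t$ is independent of $\mathcal G_{t-1}$. Put $M=\max(P,Q)$.

The matrix-F law with mean $S$ and degrees of freedom $\nu=(\nu_1,\nu_2)'$, where $\nu_1,\nu_2>n+1$, has negative log-density
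$$
\ell(S,\nu;x)=-\frac{\nu_2}{2}\log|S|+\frac{\nu_1+\nu_2}{2}\log|S+c_\nu x|-\frac{\nu_1-n-1}{2}\log|x|+C(\nu), \tag{2.2}
$$
with $c_\nu=\nu_1/(\nu_2-n-1)$ and a smooth normalizing function $C(\nu)$. The innovation $\Delta_t$ has this law with $S=I$. Equivalently, it is distributed as $c_\nu^{-1}W_1^{1/2}W_2^{-1}W_1^{1/2}$ for independent $W_i\sim\mathrm{Wishart}(\nu_i,I)$.

We let $\Omega$, $A_{ki}$ and $B_{kj}$ be affine functions of a parameter $\gamma\in\mathbb R^d$. This covers the unrestricted, diagonal, scalar and HAR specifications.

### 2.2. Relative contraction

By one complex change of basis, bring the true matrices $A_{ki},B_{kj}$ to a common block upper triangular form with as many blocks as possible. The matrices in each diagonal position then form an irreducible family.

**Assumption 2.1.** In every diagonal position where all the $A_{ki}$ have a zero block, all the $B_{kj}$ also have a zero block.

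**Remark 1.** Assumption 2.1 holds if $Q=0$, or if some $A_{ki}$ is nonsingular. In the diagonal model with free $\Omega$ and free diagonal entries, it follows from identifiability. Indeed, if a coordinate has no ARCH term, its row of $\Sigma_t$ is constant, and a change in its GARCH coefficients can be offset by a change in $\Omega$.

The next theorem says that a fixed number of innovations bounded away from zero erases a fixed fraction of the past. This holds in every direction, however large or ill-conditioned $\Sigma_t$ is.

**Theorem 2.1.** *Suppose that $Q\ge1$ and Assumption 2.1 holds. There are constants $N>Q$ and $\lambda\in(0,1)$ with the following property. Given $u$, let $x_t=\Sigma_t$ for $t\le u$ and $x_t=\sum_{k,j}B_{kj}x_{t-j}B_{kj}'$ for $t>u$. If $\Delta_s\ge I/2$ for $u<s<u+N$, then*
$$x_t\le\lambda\Sigma_t\qquad\text{for } u+N-Q<t\le u+N.$$

## 3. Maximum Likelihood Estimation

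Let $\theta=(\gamma',\nu')'$ range over a compact set $\Theta=\Theta_\gamma\times\Theta_\nu$, with the true value $\theta_0$ in its interior. Let $\Sigma_t(\gamma)$ solve the recursion in (2.1) from the infinite past, with coefficients evaluated at $\gamma$. Let $\widehat\Sigma_t(\gamma)$ solve it for $t\ge1$ from fixed positive definite initial values. Put
$$
l_t(\theta)=\ell(\Sigma_t(\gamma),\nu;Y_t),\qquad \widehat l_t(\theta)=\ell(\widehat\Sigma_t(\gamma),\nu;Y_t),\qquad \widehat L(\theta)=\frac1T\sum_{t=1}^T\widehat l_t(\theta).
$$
The MLE $\widehat\theta$ minimizes $\widehat L$ over $\Theta$.

**Assumption 3.1.** $Y_t$ is strictly stationary and ergodic.

**Assumption 3.2.** (i) On $\Theta$, we have $\Omega>0$, $\nu_1,\nu_2>n+1$ and $\rho(\sum_{k,j}B_{kj}\otimes B_{kj})<1$. (ii) If $\gamma\ne\gamma_0$, then $\Sigma_t(\gamma)\neq\Sigma_t(\gamma_0)$ with positive probability.

Assumptions 3.1 and 3.2(ii) are implied by the two assumptions of ZJZL. Assumption 3.2(i) spells out the usual conditions under which $l_t$ is defined on all of $\Theta$.

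**Theorem 3.1.** *Under Assumptions 3.1–3.2, $\widehat\theta\to\theta_0$ almost surely.*

Write $H_t(\theta)=\partial^2l_t(\theta)/\partial\theta\partial\theta'$ and $H_t=H_t(\theta_0)$. We say that $\mathcal O=EH_t$ *exists* if $E\|H_t\|<\infty$. The following is our main result.

**Theorem 3.2.** *Suppose that Assumptions 3.1–3.2 hold, together with one of the following conditions:*

*(a) Assumption 2.1 holds and $\mathcal O$ exists;*

*(b) $E\|Y_t\|<\infty$, in which case $\mathcal O$ always exists.*

*If $\mathcal O$ is invertible, then*
$$\sqrt T(\widehat\theta-\theta_0)\xrightarrow{d}N(0,\mathcal O^{-1}).$$
*Moreover, $\partial^2\widehat L(\widehat\theta)/\partial\theta\partial\theta'\xrightarrow{p}\mathcal O$ and $2T\{\widehat L(\theta_0)-\widehat L(\widehat\theta)\}\xrightarrow{d}\chi^2_{d+2}$.*

Condition (a) asks for integrability at the single point $\theta_0$, and not of a supremum over a neighbourhood. Condition (b) holds throughout the stationarity region in Theorem 2.1 of ZJZL.

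**Remark 2.** In a first-order diagonal model with entries $a_i,b_i$,
$$\Sigma_{t,ii}=\Omega_{ii}+(a_i^2\xi_{t-1}+b_i^2)\Sigma_{t-1,ii},$$
where the $\xi_t=Y_{t,ii}/\Sigma_{t,ii}$ are i.i.d. $F(\nu_1,\nu_2-n+1)$ variables rescaled to mean one. For the industrial sector, ZJZL report $n=2$ factors, $\nu=(24.93,22.78)'$, $a_1=0.7277$ and $b_1=0.6488$. At these values $E(a_1^2\xi_t+b_1^2)^3\approx1.04$, so $E\|Y_t\|^3=\infty$. The fitted model does have a finite mean.

## 4. Existence of the Expected Hessian

### 4.1. An exact criterion

With $\partial_a=\partial/\partial\gamma_a$, define
$$
r_t^2=1+\sum_{a=1}^d\Big\{\sum_{k,i}\big\|\Sigma_t^{-1/2}(\partial_aA_{ki})Y_{t-i}^{1/2}\big\|_F^2+\sum_{k,j}\big\|\Sigma_t^{-1/2}(\partial_aB_{kj})\Sigma_{t-j}^{1/2}\big\|_F^2\Big\}.
$$

**Theorem 4.1.** *Under Assumptions 2.1 and 3.1–3.2, $\mathcal O$ exists if and only if $Er_t^2<\infty$.*

**Corollary 4.1.** *Let Assumptions 3.1–3.2 hold with $K=1$ and all entries of the $A_{1i},B_{1j}$ free. If these matrices are nonsingular at $\theta_0$, then $\mathcal O$ exists if and only if $E\|\Sigma_t\|\|\Sigma_t^{-1}\|<\infty$.*

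**Corollary 4.2.** *Let Assumptions 3.1–3.2 hold for the diagonal model with $K=P=Q=1$ and true coefficients $A=\mathrm{diag}(a_i)$, $B=\mathrm{diag}(b_i)\ne0$. If all $a_i\neq0$ and the ratios $b_i/a_i$ are distinct, then $\mathcal O$ exists and is invertible, and the conclusions of Theorem 3.2 hold.*

Corollary 4.2 includes processes with infinite mean. If $E\log(a_i^2\xi_t+b_i^2)<0$ for all $i$, the Feller chain $\Sigma_t$ is tight by the recursion in Remark 2, so it has an ergodic invariant law. Its mean is infinite when some $a_i^2+b_i^2\ge1$.

### 4.2. Sharpness

The next example is in the spirit of Avarucci et al. (2013). It shows that neither the existence of $\mathcal O$ in (a) nor the order of the moment in (b) can be given up.

**Theorem 4.2.** *Take the unrestricted model with $n=2$, $K=P=1$ and $Q=0$. Let the true values be $\Omega=I$ and $A=\mathrm{diag}(1,0)$, with any admissible $\nu_0$. Let $\Theta$ satisfy Assumption 3.2(i) and keep the $(1,1)$ entry of $A$ positive. Then there is a solution satisfying Assumptions 2.1 and 3.1–3.2 such that*
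$$P(\|Y_t\|>x)=O(1/x),$$
*and hence $E\|Y_t\|^s<\infty$ for $0<s<1$. For all $\varepsilon,C_0>0$, the MLE $\widehat a_{21}$ of the $(2,1)$ entry of $A$ satisfies*
$$P\big(\sqrt T\|\widehat\theta-\theta_0\|\le C_0,\ \sqrt T|\widehat a_{21}|\ge\varepsilon\big)\to0.$$
*In particular, $\sqrt T(\widehat\theta-\theta_0)$ has no nonsingular normal limit.*

## 5. Concluding Remarks

For the CBF model, the smallest moment order that guarantees the classical likelihood theory for all coefficient matrices is one. Under Assumption 2.1, the theory holds whenever $\mathcal O$ exists and is invertible.

Two questions remain open. We do not know whether Assumption 2.1 can be removed from Theorem 3.2(a) when the mean is infinite. We also have not determined the limit law of the MLE when $\mathcal O$ does not exist. Our results concern the MLE only, and not the variance-targeting estimator.

## Appendix A. Preliminary lemmas

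Put $\zeta_t=1+\|\log\Delta_t\|$.

**Lemma A.1.**

*(i) $E(1+\|\Delta_t\|)(1+\|\Delta_t^{-1}\|)<\infty$. In particular, $Ee^{\zeta_t}<\infty$.*

*(ii) $\ell(S,\nu;\Delta_t)-\ell(I,\nu_0;\Delta_t)\ge-C\zeta_t$ for all $S>0$ and $\nu\in\Theta_\nu$.*

*(iii) Fix $c>0$, and let $S\ge cI$ and $\nu\in\Theta_\nu$. The derivatives of $\ell$ in $(S,\nu)$ of orders one to three that involve $S$ are bounded, uniformly in $x$. If also $S\le I/c$, those in $\nu$ alone are bounded by $C(1+\|\log x\|)$.*

*(iv) At $(I,\nu_0;\Delta_t)$, we have $E\nabla\ell=0$, and $E\nabla^2\ell=E\nabla\ell\,\nabla\ell'$ is positive definite.*

*Proof.* (i) The product is at most $C\prod_{i=1,2}(1+\operatorname{tr}W_i)(1+\operatorname{tr}W_i^{-1})$. We have $1+\operatorname{tr}W_i\le4e^{\operatorname{tr}W_i/4}$. This exponential factor turns the law of $W_i$ into a multiple of $\mathrm{Wishart}(\nu_i,2I)$, whose inverse has a finite mean because $\nu_i>n+1$.

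(ii) Let $\mu_i$ be the eigenvalues of $c_\nu S^{-1}x$. Up to a continuous function of $\nu$,
$$\ell(S,\nu;x)-\tfrac{n+1}2\log|x|=\sum_i\big\{\tfrac{\nu_1+\nu_2}2\log(1+\mu_i)-\tfrac{\nu_1}2\log\mu_i\big\}.$$
The sum is nonnegative, and at $S=I$ it is at most $C(1+\|\log x\|)$.

(iii) Put $G=S+c_\nu x$. The derivatives of $\log|G|$ are linear combinations of traces of products of the bounded matrices $G^{-1/2}ZG^{-1/2}$ and $G^{-1/2}xG^{-1/2}$, where $Z$ is a direction for $S$. The claim now follows from (2.2).

(iv) Parts (i) and (iii) justify differentiating $\int e^{-\ell}dx=1$ twice under the integral, which gives the identities. Suppose that the derivative of $\ell$ in a direction $(Z,\dot\nu)$ vanishes for all $x$. Take $x=sI$. Letting $s\to0$ gives $\dot\nu_1=0$, and then letting $s\to\infty$ gives $\dot\nu_2=0$. So $\operatorname{tr}\{(I+c_\nu x)^{-1}Z\}$ is constant in $x$, and $Z=0$. ∎

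**Lemma A.2.** *Under Assumptions 3.1 and 3.2(i), there are $\varrho\in(0,1)$ and a complex ball $\mathcal N$ centred at $\gamma_0$ such that the following hold almost surely.*

*(i) $q_t:=1+\sum_{k\ge1}\varrho^k\|Y_{t-k}\|=e^{o(|t|)}$ as $|t|\to\infty$.*

*(ii) $\Sigma_t(\gamma)$ is continuous on $\Theta_\gamma$, holomorphic on $\mathcal N$, and bounded by $Cq_t$ on both. Also $\Sigma_t(\gamma_0)=\Sigma_t$.*

*(iii) $\sum_{t\ge1}\sup_\Theta|\widehat l_t-l_t|<\infty$. The same holds for the Hessians on a neighbourhood of $\theta_0$.*

*Proof.* Since $\Sigma_t=E(Y_t\mid\mathcal G_{t-1})$, the process
$$z_t=1+\sum_{i=0}^{M-1}(\|Y_{t-i}\|+\|\Sigma_{t-i}\|)$$
is stationary and ergodic. We have $z_t\le C(1+\|\Delta_t\|)z_{t-1}$, so the increments of $\log z_t$ have integrable positive part. By the ergodic theorem, $t^{-1}\log z_t$ converges almost surely in $[-\infty,\infty)$ as $t\to\pm\infty$. Stationarity forces the limit to be zero. This gives (i) for any $\varrho<1$.

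Let $\mathcal B(X)=\sum_{k,j}B_{kj}XB_{kj}'$ and $U=\sum_{s\ge0}\mathcal B^s(I)$. By compactness, $\mathcal B(U)=U-I\le\varrho^QU$ on $\Theta_\gamma$ for some $\varrho<1$. If a Hermitian solution of $x_t=\sum_{k,j}B_{kj}x_{t-j}B_{kj}'$ satisfies $\pm x_t\le\varrho^tU$ at $Q$ consecutive times, it does so at all later times. Hence the $k$th power of the companion matrix of this recursion is $O(\varrho^k)$, uniformly on $\Theta_\gamma$. After increasing $\varrho$, the same holds on a small complex ball $\mathcal N$, by continuity. Together with $z_t=e^{o(|t|)}$, this proves (ii).

For $t>M$, the difference $\widehat\Sigma_t(\gamma)-\Sigma_t(\gamma)$ solves the homogeneous recursion. It is therefore $O(\varrho^t)$ uniformly on $\Theta_\gamma\cup\mathcal N$. By Cauchy's estimates, so are its derivatives near $\gamma_0$. Both matrices exceed $cI$ on $\Theta_\gamma$. Lemma A.1(iii) then gives $\widehat l_t-l_t=O(\varrho^t)$, and the Hessians differ by $O(\varrho^tq_t^2)$. ∎

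Define $S_t(\gamma)=\Sigma_t^{-1/2}\Sigma_t(\gamma)\Sigma_t^{-1/2}$, so that $S_t(\gamma_0)=I$. By (2.2),
$$l_t(\theta)=\ell(S_t(\gamma),\nu;\Delta_t)+\tfrac{n+1}2\log|\Sigma_t|. \tag{A.1}$$
Let $D_t=\partial l_t(\theta_0)/\partial\theta$. For $h=(\delta',\dot\nu')'$, let $\dot S_t$ and $\ddot S_t$ be the first two derivatives of $S_t$ at $\gamma_0$ in the direction $\delta$. Viewing $\nabla\ell$ and $\nabla^2\ell$ as a linear and a quadratic form, the chain rule gives
$$h'D_t=\nabla\ell[\dot S_t,\dot\nu],\qquad h'H_th=\nabla^2\ell[\dot S_t,\dot\nu]+\nabla\ell[\ddot S_t,0]. \tag{A.2}$$
Integrating over $\Delta_t$ and using Lemma A.1(iv), we get $E(D_t\mid\mathcal G_{t-1})=0$ and
$$E(h'H_th\mid\mathcal G_{t-1})=E\{(h'D_t)^2\mid\mathcal G_{t-1}\}\ge c(\|\dot S_t\|^2+\|\dot\nu\|^2). \tag{A.3}$$

## Appendix B. Proof of Theorem 2.1

A *word* $w$ is a product of the true matrices $A_{ki}$ and $B_{kj}$. Its *lag* $\tau(w)$ is the sum of the indices $i,j$ of its letters. Let $V_\tau$ be the span of the words of lag $\tau$, and let $J_\tau$ be the span of those containing an $A$-letter. Spans of this kind are also used in the quantum Wielandt inequality of Sanz et al. (2010).

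**Lemma B.1.** *Under Assumption 2.1, there is $\tau_0\ge1$ such that $V_\tau=J_\tau$ for all $\tau\ge\tau_0$.*

*Proof.* The words are real matrices, so it suffices to prove this for complex spans. Let there be $q$ diagonal positions, and let $V_\tau^b,J_\tau^b$ be the images of $V_\tau,J_\tau$ in position $b$. We first show that $V^b_\tau=J^b_\tau$ for large $\tau$.

This is trivial if all letters vanish in position $b$. Otherwise, some $A$-letter is nonzero there. By Burnside's theorem, an irreducible family of complex matrices generates the full matrix algebra. The words containing an $A$-letter span a nonzero two-sided ideal of that algebra, and hence all of it.

Every full matrix algebra has a multilinear *central polynomial*: a noncommutative polynomial whose values are scalar matrices and are not all zero (Formanek, 1972; Razmyslov, 1973). By multilinearity, it is nonzero on some tuple of words containing $A$-letters. All its monomials then have the same lag $\tau_1\ge1$, so $I\in J^b_{\tau_1}$. It follows that
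$$V^b_\tau\subseteq J^b_{\tau+\tau_1}\subseteq V^b_{\tau+\tau_1}.$$
These increasing chains stabilize in each residue class modulo $\tau_1$, which proves the claim.

Now cut a word $w$ of sufficiently large lag into factors $w_1\cdots w_q$, each long enough for the claim to apply. Write $w_b=j_b+k_b$, where $j_b\in J_{\tau(w_b)}$ and $k_b\in V_{\tau(w_b)}$ has zero $b$th diagonal block. The matrix $k_b$ maps the span of the first $b$ blocks of coordinates into the span of the first $b-1$. Thus $k_1\cdots k_q=0$. Every other term of $\prod_b(j_b+k_b)$ lies in $J_{\tau(w)}$. ∎

We shall use the Cauchy–Schwarz inequality in the form
$$\Big(\sum_vc_vv\Big)X\Big(\sum_vc_vv\Big)'\le\Big(\sum_vc_v^2\Big)\sum_vvXv',\qquad X\ge0. \tag{B.1}$$

*Proof of Theorem 2.1.* Take $N=\tau_0+2Q$ and put $y_t=\Sigma_t-x_t$. Then $y_t=0$ for $t\le u$, and
$$y_t=\Omega+\sum_{k,i}A_{ki}Y_{t-i}A_{ki}'+\sum_{k,j}B_{kj}y_{t-j}B_{kj}'\ge0\qquad(t>u). \tag{B.2}$$
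Fix $t\in(u+N-Q,u+N]$. Iterate the recursion for $x_t$, stopping each term when its lag first reaches at least $\tau_0$. Since $x_s\le\Sigma_s$, we get
$$x_t\le\sum_ww\Sigma_{t-\tau(w)}w',$$
where the sum is over finitely many words with $\tau_0\le\tau(w)<\tau_0+Q$. By Lemma B.1 and (B.1), this is at most $C\sum_vv\Sigma_{t-\tau(v)}v'$, summed over the words of lag below $\tau_0+Q$ that contain an $A$-letter.

Write such a word as $v=v_1A_{ki}v_2$, where $v_1$ has only $B$-letters, and let $s=t-\tau(v_1)-i$. At every time from $t-\tau(v)$ to $t-1$ we have $\Sigma\le2Y$. Hence (2.1) gives
$$v_2\Sigma_{t-\tau(v)}v_2'\le2^{\tau(v_2)}\Sigma_s\le2^NY_s.$$
By (B.2), $v_1A_{ki}Y_sA_{ki}'v_1'\le y_t$. Thus $x_t\le Cy_t=C(\Sigma_t-x_t)$, and we take $\lambda=C/(1+C)$. ∎

## Appendix C. Proofs of Theorems 3.1, 3.2 and 4.1

*Proof of Theorem 3.1.* We use the argument of Wald (1949). By (A.1) and Lemma A.1(ii),
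$$g_t(\theta):=l_t(\theta)-l_t(\theta_0)\ge-C\zeta_t.$$
A matrix-F law determines $S$ through its mean, and $\nu$ through its density at $sI$ as $s\to0$ and $s\to\infty$. For $\theta\ne\theta_0$, the Kullback–Leibler divergence $E\{g_t(\theta)\mid\mathcal G_{t-1}\}$ is therefore positive with positive probability. So $Eg_t(\theta)\in(0,\infty]$.

By monotone convergence, $\theta$ has a neighbourhood $\mathcal U$ with $E\inf_{\mathcal U}g_t>0$. Finitely many such sets cover $\{\theta\in\Theta:\|\theta-\theta_0\|\ge\varepsilon\}$. The ergodic theorem and Lemma A.2(iii) show that $\widehat\theta$ eventually avoids all of them. ∎

Fix $m_*\ge1$ so that the ball of radius $2/m_*$ about $\theta_0$ lies in $\Theta$, and the complex ball of that radius about $\gamma_0$ lies in $\mathcal N$. An *envelope* is a process $m_t=m(Y_{t-1},Y_{t-2},\dots)\ge m_*$ such that
$$\|\partial_v^2S_t(\gamma)\|\le m_t^2\quad\text{for all real unit vectors } v \text{ and real }\gamma\text{ with }\|\gamma-\gamma_0\|\le1/m_t. \tag{C.1}$$
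Put
$$R_t(h)=l_t(\theta_0+h)-l_t(\theta_0)-h'D_t-\tfrac12h'H_th.$$
The next lemma turns a bound on a random neighbourhood into a one-sided bound on all of $\Theta$.

**Lemma C.1.** *For any envelope, $\|D_t\|\le C\zeta_tm_t$ and*
$$\|H_t(\theta_0+h)\|\le C\zeta_tm_t^2\qquad\text{if }\|h\|m_t\le1/4, \tag{C.2}$$
$$R_t(h)\ge-C\zeta_tm_t^2\|h\|^2\qquad\text{if }\theta_0+h\in\Theta. \tag{C.3}$$

*Proof.* As in the inequality of Glaeser (1963), positivity controls the first derivative. Taylor's formula gives
$$0\le S_t(\gamma_0\pm v/m_t)\le\tfrac32I\pm m_t^{-1}\partial_vS_t(\gamma_0),$$
so $\|\partial_vS_t(\gamma_0)\|\le3m_t/2$. For $\|\gamma-\gamma_0\|m_t\le1/4$, it follows that $\|S_t(\gamma)-I\|\le1/2$. On this ball, by polarization, the first and second derivatives of $S_t$ are bounded by $Cm_t$ and $Cm_t^2$.

The chain rule and Lemma A.1(iii) now give (C.2) and the bound on $D_t$. They also give (C.3) when $\|h\|m_t\le1/4$. When $\|h\|m_t>1/4$, Lemma A.1(ii) yields
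$$R_t(h)\ge-C\zeta_t(1+m_t\|h\|+m_t^2\|h\|^2)\ge-C\zeta_tm_t^2\|h\|^2.\qquad∎$$

**Lemma C.2.** *If there is an envelope with $Em_t^2<\infty$, then $\mathcal O$ exists. If $\mathcal O$ is also invertible, the conclusions of Theorem 3.2 hold.*

*Proof.* The variables $\zeta_t$ and $m_t$ are independent. By Lemma C.1 and (A.3), $\mathcal O$ exists and equals $ED_tD_t'$. The central limit theorem for stationary ergodic martingale differences gives
$$Z_T:=T^{-1/2}\sum_{t=1}^TD_t\xrightarrow{d}N(0,\mathcal O).$$
With $R^-$ denoting the negative part, define for small $\varepsilon>0$
$$e_t(\varepsilon)=\sup_{0<\|h\|\le\varepsilon}\frac{R_t(h)^-}{\|h\|^2}+\sup_{\|h\|\le\min\{\varepsilon,1/(4m_t)\}}\|H_t(\theta_0+h)-H_t\|.$$
We have $e_t(\varepsilon)\le C\zeta_tm_t^2$, and $e_t(\varepsilon)\downarrow0$ as $\varepsilon\downarrow0$ because $l_t$ is smooth. Dominated convergence gives $Ee_t(\varepsilon)\to0$. By the ergodic theorem and monotonicity, $T^{-1}\sum_te_t(\varepsilon_T)=o_p(1)$ whenever $\varepsilon_T=o_p(1)$.

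Let $\Lambda_T(u)=T\{\widehat L(\theta_0+u/\sqrt T)-\widehat L(\theta_0)\}$, and take any random $u_T=o_p(\sqrt T)$. By Lemma A.2(iii) and continuity of the summands, the initial values contribute $o_p(1)$ to $\Lambda_T(u_T)$. Therefore
$$\Lambda_T(u_T)\ge u_T'Z_T+\tfrac12u_T'\mathcal Ou_T-o_p(1+\|u_T\|^2). \tag{C.4}$$
Square integrability gives $\max_{t\le T}m_t=o_p(\sqrt T)$. So if $u_T=O_p(1)$, the second term of $e_t$ controls all the Taylor remainders, and (C.4) holds with equality.

By Theorem 3.1, (C.4) applies to $\widehat u=\sqrt T(\widehat\theta-\theta_0)$. Since $\Lambda_T(\widehat u)\le0$ and $\mathcal O>0$, we get $\widehat u=O_p(1)$. Comparing with $\widetilde u=-\mathcal O^{-1}Z_T$ gives
$$0\ge\Lambda_T(\widehat u)-\Lambda_T(\widetilde u)=\tfrac12(\widehat u-\widetilde u)'\mathcal O(\widehat u-\widetilde u)+o_p(1).$$
Hence $\widehat u=-\mathcal O^{-1}Z_T+o_p(1)$ and $-2\Lambda_T(\widehat u)=Z_T'\mathcal O^{-1}Z_T+o_p(1)$. The second term of $e_t$ and Lemma A.2(iii) give the consistency of the sample Hessian. ∎

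The next two lemmas construct a square integrable envelope from integrability at $\theta_0$. Form the block rows
$$\alpha_t=(\Sigma_t^{-1/2}A_{ki}Y_{t-i}^{1/2})_{k,i},\qquad\beta_t=(\Sigma_t^{-1/2}B_{kj}\Sigma_{t-j}^{1/2})_{k,j}$$
at $\gamma_0$. By (2.1), both have norm at most one. Let $a_t,b_t$ be their increments when the coefficients $A_{ki},B_{kj}$ are evaluated at $\gamma_0+\delta$, where $\delta\in\mathbb C^d$. These increments are linear in $\delta$, and
$$\|a_t\|,\ \|b_t\|\le\|\delta\|r_t.$$
For a matrix sequence $X$, let $[X]_t$ be the block diagonal matrix with $X_{t-j}$ in position $(k,j)$. For $\gamma=\gamma_0+\delta$, the recursion reads
$$S_t(\gamma)=\Sigma_t^{-1/2}\Omega(\gamma)\Sigma_t^{-1/2}+(\alpha_t+a_t)(\alpha_t+a_t)'+(\beta_t+b_t)[S(\gamma)]_t(\beta_t+b_t)'. \tag{C.5}$$

**Lemma C.3.** *If $\mathcal O$ exists, then $Er_t^2<\infty$.*

*Proof.* Let $\delta$ be a coordinate vector and let $\dot\nu=0$. By (A.3), $E\|\dot S_t\|^2<\infty$. Then (A.2) and Lemma A.1(iii) show that $\nabla\ell[\ddot S_t,0]$ is integrable. By Lemma A.1(iv), $Z\mapsto E|\nabla\ell[Z,0]|$ is a norm on symmetric matrices. Since $\Delta_t$ is independent of $\ddot S_t$, we get $E\|\ddot S_t\|<\infty$.

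Differentiating (C.5) twice gives
$$\ddot S_t=2a_ta_t'+2b_tb_t'+2b_t[\dot S]_t\beta_t'+2\beta_t[\dot S]_tb_t'+\beta_t[\ddot S]_t\beta_t'.$$
Taking traces,
$$\|a_t\|_F^2+\|b_t\|_F^2\le C\sum_{j=0}^Q\|\ddot S_{t-j}\|+C\|b_t\|_F\sum_{j=1}^Q\|\dot S_{t-j}\|.$$
The last term is at most $\frac12\|b_t\|_F^2+C\sum_j\|\dot S_{t-j}\|^2$. So the left side is integrable. Now sum over the coordinates. ∎

**Lemma C.4.** *If Assumption 2.1 holds and $Er_t^2<\infty$, there is an envelope with $Em_t^2<\infty$.*

*Proof.* If $Q=0$, the second derivative of $S_t$ in the direction $\delta$ is $2a_ta_t'$, so $m_t=Cr_t$ works. Assume that $Q\ge1$.

*Step 1: products of transition operators.* Give $Q$-tuples of complex matrices the maximum of their spectral norms. Define
$$\mathcal T_t^\delta(X_{t-1},\dots,X_{t-Q})=\big((\beta_t+b_t)[X]_t(\beta_t+b_t)',\,X_{t-1},\dots,X_{t-Q+1}\big),$$
and let $\mathcal T_{t,u}^\delta=\mathcal T_t^\delta\cdots\mathcal T_{u+1}^\delta$. We have $\|\mathcal T_t^0\|\le1$ and $\|\mathcal T_t^\delta-\mathcal T_t^0\|\le e^{2\|\delta\|r_t}-1$. Expanding the product gives
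$$\|\mathcal T_{t,u}^\delta-\mathcal T_{t,u}^0\|\le e^y-1,\qquad y=2\|\delta\|\sum_{s=u+1}^tr_s.$$
In particular, $\|\mathcal T^\delta_{t,u}\|\le e^y$ on any interval.

Call $(u,u+N]$ *good* if $\Delta_s\ge I/2$ for $u<s<u+N$. This event has a fixed probability $p>0$. Each component of $\mathcal T^0_{u+N,u}$ has the form $G\,\mathrm{diag}(X_{s_1},X_{s_2},\dots)\,G'$ with $G$ real. Its operator norm is at most $\|GG'\|$, and $GG'$ is its value at $(I,\dots,I)$. These values are the matrices $\Sigma_t^{-1/2}x_t\Sigma_t^{-1/2}$ of Theorem 2.1. On a good interval, therefore,
$$\|\mathcal T^\delta_{u+N,u}\|\le\lambda+e^y-1\le\lambda e^{y/\lambda}.$$

Cut $(u,t]$ into intervals of length $N$ starting at $u$, followed by a shorter remainder. Let $\pi_{t,u}$ be $\lambda$ raised to the number of good intervals. Then
$$\|\mathcal T^\delta_{t,u}\|\le\pi_{t,u}\exp\Big(\frac{2\|\delta\|}{\lambda}\sum_{s=u+1}^tr_s\Big). \tag{C.6}$$
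The weight $\pi_{t,u}$ depends only on $\Delta_{u+1},\dots,\Delta_{t-1}$, so it is independent of $\mathcal G_u$. For some $\eta>0$,
$$E\pi_{t,t-k}^2\le E\pi_{t,t-k}=(1-p+p\lambda)^{\lfloor k/N\rfloor}\le Ce^{-2\eta k}. \tag{C.7}$$

*Step 2: the first derivative.* By (C.5), $\dot S_t-\beta_t[\dot S]_t\beta_t'$ has norm at most $C\|\delta\|r_t$. Iterate this recursion into the past. The boundary term tends to zero: without the normalization, it is a geometrically decaying power of the companion matrix applied to terms of size $e^{o(k)}$, by Lemma A.2. Thus
$$\|\dot S_t\|\le\|\delta\|p_t,\qquad p_t=C\sum_{k\ge0}\pi_{t,t-k}\,r_{t-k}.$$
Independence, (C.7) and Minkowski's inequality give $Ep_t^2<\infty$. Put $\bar p_t=r_t+\max_{1\le j\le Q}p_{t-j}$. It is $\mathcal G_{t-1}$-measurable and square integrable.

*Step 3: the remainder.* For $\gamma_0+\delta\in\mathcal N$, let $X_t(\delta)=S_t(\gamma_0+\delta)-I-\dot S_t$. By (C.5),
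$$X_t=f_t+(\beta_t+b_t)[X]_t(\beta_t+b_t)',$$
where
$$f_t=a_ta_t'+b_tb_t'+b_t[\dot S]_t\beta_t'+\beta_t[\dot S]_tb_t'+b_t[\dot S]_tb_t'.$$
So $\|f_t\|\le4\|\delta\|^2\bar p_t^2e^{\|\delta\|r_t}$. Iterating as in Step 2 and using (C.6),
$$\|X_t(\delta)\|\le4\|\delta\|^2\sum_{k\ge0}\pi_{t,t-k}\,\bar p_{t-k}^2\exp\Big(\frac{2\|\delta\|}{\lambda}\sum_{s=t-k}^tr_s\Big).$$
Define
$$r_t^*=\sup_{k\ge0}\frac1{k+1}\sum_{s=t-k}^tr_s\ge1.$$
The dominated ergodic theorem (Wiener, 1939) gives $E(r_t^*)^2\le CEr_t^2<\infty$. Let $c_1=\min(\eta\lambda/2,1/m_*)$. For complex $\delta$ with $\|\delta\|\le c_1/r_t^*$, we obtain
$$\|X_t(\delta)\|\le\|\delta\|^2w_t,\qquad w_t=4\sum_{k\ge0}e^{\eta(k+1)}\pi_{t,t-k}\,\bar p_{t-k}^2.$$
Independence and (C.7) give $Ew_t<\infty$.

The function $X_t$ is holomorphic and has the same second derivatives as $S_t$. Cauchy's estimate gives $\|\partial_v^2S_t(\gamma)\|\le8w_t$ for $\|\gamma-\gamma_0\|\le c_1/(2r_t^*)$. Hence $m_t=\max\{2r_t^*/c_1,(8w_t)^{1/2}\}$ is a square integrable envelope. ∎

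*Proof of Theorem 3.2.* Under (a), apply Lemmas C.3, C.4 and C.2 in turn. Under (b), note that $\Sigma_t\ge\Omega$, so $\|S_t(\gamma)\|\le Cq_t$ on $\mathcal N$ by Lemma A.2(ii). By Cauchy's estimate, $m_t=Cq_t^{1/2}$ is an envelope. Since $Eq_t<\infty$, Lemma C.2 applies. ∎

*Proof of Theorem 4.1.* Necessity is Lemma C.3. Sufficiency follows from Lemmas C.4 and C.2. ∎

## Appendix D. Remaining proofs for Section 4

*Proof of Corollary 4.1.* Assumption 2.1 holds by Remark 1. Summing over the matrix units gives
$$r_t^2=1+\operatorname{tr}(\Sigma_t^{-1})\Big(\sum_{i=1}^P\operatorname{tr}Y_{t-i}+\sum_{j=1}^Q\operatorname{tr}\Sigma_{t-j}\Big).$$
By (2.1) and nonsingularity, one plus the bracket lies between $c\|\Sigma_t\|$ and $C\|\Sigma_t\|$. Also $\operatorname{tr}\Sigma_t^{-1}\le C$. So $r_t^2$ is integrable exactly when $\|\Sigma_t\|\|\Sigma_t^{-1}\|$ is. ∎

*Proof of Corollary 4.2.* Assumption 2.1 holds because $A$ is nonsingular. By Vandermonde's determinant, the words $A^{n-j}B^j$, $0\le j<n$, span all diagonal matrices. Put $\Pi_\pm=\prod_{s=1}^n(1+\|\Delta_{t-s}^{\pm1}\|)$. Iterating (2.1) gives
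$$Y_{t-1},\ \Sigma_{t-1}\le\Pi_+\Big(CI+\sum_{\tau(w)=n-1}w\Sigma_{t-n}w'\Big),\qquad v\Sigma_{t-n}v'\le\Pi_-\Sigma_t\quad\text{if }\tau(v)=n.$$
For a fixed diagonal $G$, each $Gw$ lies in $V_n$. By (B.1),
$$G(Y_{t-1}+\Sigma_{t-1})G'\le C\,\Pi_+\Pi_-\Sigma_t.$$
Thus $r_t^2\le C\Pi_+\Pi_-$, which is integrable by Lemma A.1(i). So $\mathcal O$ exists.

Suppose that $h'\mathcal Oh=0$. By (A.3), $\dot\nu=0$ and $\dot S_t=0$ almost surely for all $t$. Hence
$$\dot\Omega+\dot AY_{t-1}A'+AY_{t-1}\dot A'+\dot B\Sigma_{t-1}B'+B\Sigma_{t-1}\dot B'=0.$$
Given $\mathcal G_{t-2}$, the matrix $Y_{t-1}$ has a density. So $\dot AXA'+AX\dot A'=0$ for all symmetric $X$. Taking $X=xx'$ shows that $\dot Ax=0$ whenever $Ax\ne0$, so $\dot A=0$. Since $A$ is nonsingular, $\Sigma_{t-1}$ also has a density. The same argument gives $\dot B=0$ and $\dot\Omega=0$. Hence $h=0$, and Theorem 3.2(a) applies. ∎

*Proof of Theorem 4.2.*

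*Step 1: the process.* Here $\Sigma_t=\mathrm{diag}(\sigma_t,1)$, where
$$\sigma_t=1+Y_{t-1,11}=1+\xi_{t-1}\sigma_{t-1},\qquad \xi_t=\Delta_{t,11}.$$
The variable $\xi_t$ is a rescaled $F(\nu_1,\nu_2-1)$ variable with $\nu_2>3$. It has a density, mean one, and a moment of some order above one. In particular $E\log\xi_t<0$, so there is a causal stationary ergodic solution. The identity $E\sigma_t=1+E\sigma_t$ shows that $E\sigma_t=\infty$.

We use the following case of the Kesten–Goldie theorem (Goldie, 1991, Theorem 4.1). If $E\xi_t=1$, $E\xi_t\log^+\xi_t<\infty$ and $\log\xi_t$ is nonarithmetic, then $xP(\sigma_t>x)$ has a finite limit. Since $1+\operatorname{tr}Y_{t-1}=\sigma_t+\Delta_{t-1,22}$, the tail bound for $Y_t$ follows.

Assumption 2.1 holds because $Q=0$. As $Y_{t-1}$ has a density, $\Sigma_t(\gamma)$ determines $\Omega$ and the map $X\mapsto AXA'$. This map determines $A$ up to sign, so Assumption 3.2(ii) holds.

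*Step 2: a lower bound for the likelihood.* The function $S_t$ is quadratic in $\gamma$, and $m_t^2=C(\sigma_t+\Delta_{t-1,22})$ defines an envelope. The proof of Lemma C.1 also bounds the third derivatives of $l_t$ by $C\zeta_tm_t^3$ when $\|h\|m_t\le1/4$.

Let $\chi_t=1\{4C_0m_t\le\sqrt T\}$. The tail bound gives
$$P(\chi_t=0)=O(T^{-1}),\qquad E\chi_tm_t^3=O(T^{1/2}),\qquad E\chi_tm_t^4=O(T).$$
It follows that $\sum_t(1-\chi_t)\zeta_t$ and $T^{-3/2}\sum_t\chi_t\zeta_tm_t^3$ have bounded means. Also, the martingale sum $T^{-1}\sum_t\chi_t\{H_t-E(H_t\mid\mathcal G_{t-1})\}$ has bounded variance.

Use Lemma A.1(ii) when $\chi_t=0$, and Taylor's formula when $\chi_t=1$. With $\Lambda_T$ as in Lemma C.2, uniformly in $\|u\|\le C_0$,
$$\Lambda_T(u)\ge u'N_T+\frac1{2T}\sum_{t=1}^T\chi_t\,u'E(H_t\mid\mathcal G_{t-1})u-O_p(1), \tag{D.1}$$
where $N_T=T^{-1/2}\sum_t\chi_tD_t$.

*Step 3: the quadratic term dominates.* Let $\dot\Omega$ and $(\dot a_{ij})$ be the corresponding components of $u$. The $(2,1)$ entry of $\dot S_t$ is
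$$\sigma_t^{-1/2}\{\dot\Omega_{21}+\dot a_{21}(\sigma_t-1)+\dot a_{22}Y_{t-1,21}\},$$
and $Y_{t-1,21}^2\le\sigma_t\Delta_{t-1,22}$. If $\|u\|\le C_0$ and $|\dot a_{21}|\ge\varepsilon$, then
$$\|\dot S_t\|^2\ge cm_t^2-C(1+\Delta_{t-1,22}).$$
By (A.3), the quadratic term in (D.1) is at least $c\,\Gamma_T-O_p(1)$, where $\Gamma_T=T^{-1}\sum_t\chi_tm_t^2$. Since $Em_t^2=\infty$, the ergodic theorem applied to fixed truncations gives $\Gamma_T\to\infty$ almost surely.

The terms $\chi_tm_t^2$ are predictable. Stopping the martingale and applying Chebyshev's inequality gives
$$P(\|N_T\|>x,\ \Gamma_T\le y)\le Cy/x^2.$$
For any $\eta>0$, summing over the ranges $2^j<\Gamma_T\le2^{j+1}$ with $j\ge J$ yields
$$P(\|N_T\|>\eta\Gamma_T,\ \Gamma_T>2^J)\le C\eta^{-2}2^{-J}.$$
Thus $N_T=o_p(\Gamma_T)$. By (D.1), the infimum of $\Lambda_T$ over $\{\|u\|\le C_0,\ |\dot a_{21}|\ge\varepsilon\}$ tends to infinity in probability. Since $\Lambda_T(\sqrt T(\widehat\theta-\theta_0))\le0$, the theorem follows. ∎
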